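# ONE JOINT LAW FOR EVERY CONTEXT: SIMULTANEOUS MINIMUM-ENTROPY COUPLING AND ITS SHARP PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parallel decoder that sees only per-position marginals must guard against every compatible joint law. For one fixed set of positions, the most dependent law is a minimum-entropy coupling, and its entropy exceeds the majorization lower bound by at most $\log_2 e$ bits. Decoding involves many overlapping sets, however, and their optimal couplings conflict. We prove that any finite family of marginals on a finite vocabulary has a single joint law within two bits of the majorization bound on every subset. After conditioning on any observed tokens, the same guarantee holds relative to the conditional marginals. We then determine the exact price of using one law. When the subset is drawn from a given distribution, the worst-case expected gap over all marginals and subset distributions is exactly $\log_2 e+\tfrac12\approx1.943$ bits. The same constant is asymptotically optimal for a guarantee on all subsets that contain a sufficiently spread-out marginal. For independent retention of pending tokens, we obtain a closed-form dependence certificate that is within both $1.943$ bits and a factor of eight of the exact worst case.

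## 1 INTRODUCTION

A masked diffusion model returns one distribution for each unresolved position. Sampling several positions independently loses their total correlation, which these distributions bound but do not determine. Contextual Commitment (CoCom; Anonymous, 2027) bases its decoding rule on such a bound. It considers an observation made of the committed tokens and a random subset of the pending tokens, and limits the expected total correlation under every compatible law. Its basic ingredient is the majorization meet, which lower-bounds the joint entropy of a set.

That work identifies an obstacle to deciding whether such bounds are tight. An extremal law for each retained set is not enough, because one law has to serve all the sets. It supplies a common law for two classes, in each of which all uncertain marginals are identical.

Conflicts appear with three positions. Take $p_1=(.4,.35,.25)$, $p_2=(.6,.4)$ and $p_3=(.65,.35)$. Minimum entropy on $\{1,2\}$ forces the rarer value of $X_2$ to coincide with the first value of $X_1$. Minimum entropy on $\{1,3\}$ forces the rarer value of $X_3$ to coincide with the second. The pair $(X_2,X_3)$ then has entropy $1.56$ bits, whereas nesting its two rarer events gives $1.19$ bits. With $n$ positions there are exponentially many such demands, and every observed token creates a new family of conditional ones. If the losses accumulated, set-by-set certificates would overstate the true worst case by an unbounded amount.

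We show that the losses do not accumulate, and we find their exact worst-case average.

- **One law serves every subset and every context.** We construct a compatible law within two bits of the meet on all subsets, before and after conditioning on any observed tokens (Theorem 3.2). Each token is computed from its own marginal and one shared uniform number.
- **Simultaneity adds exactly half a bit to the majorization gap.** The sharp gap for one set is $\log_2e$. Over arbitrary distributions of the retained set, the sharp expected gap is $\log_2e+\frac12$ (Theorems 3.3 and 3.5). The lower bound applies to all couplings, including those that know the distribution of the set.
- **Marginal certificates can be made nearly optimal.** We give a certificate with the same algebraic form as CoCom's extension bound that is within an absolute constant of the exact worst case, both additively and multiplicatively (Theorem 4.2). CoCom's bound has neither property.

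## 2 Related Work

**Minimum-entropy coupling.** Minimizing joint entropy under marginal constraints is NP-hard (Kovačević et al., 2015). Cicalese et al. (2019) couple $n$ marginals within $\lceil\log_2n\rceil$ bits of the meet, and Li (2021) reduces the gap to two bits. Compton (2022) proves that $\log_2e$ bits always suffice and that no smaller constant does. Compton et al. (2023) and Shkel & Yadav (2023) introduce the profile lower bound. Approximation schemes exist for a fixed number of marginals (Compton, 2025) and for an arbitrary number (Wang, 2026). All these results control the entropy of the full tuple. Li's construction, the closest to ours, starts from the meet of the whole family and states no guarantee relative to the meet of a subfamily. We obtain his constant for all subfamilies and all their conditional laws at once.

**Shared randomness.** Couplings that keep every pairwise disagreement probability within a factor of two of optimal are well known (Kleinberg & Tardos, 2002; Angel & Spinka, 2019). Theorem 3.2 is a counterpart for the entropy of every subset. Our samplers are those of Knuth & Yao (1976), with leaves ordered as in a canonical prefix code (Schwartz & Kallick, 1964). The new step is that this class is closed under forming tuples and conditioning. The function $G_p$ below appears in the greedy analysis of Compton et al. (2023). We also use the standard device of shifting a geometric grid at random. Our lower bound borrows the workload-area argument of queueing theory (Brumelle, 1971).

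**Dependence in parallel decoding.** Under exact conditionals, the error of adaptive parallel sampling is a sum of conditional total correlations (Wen et al., 2026). Ben-Hamu et al. (2025) bound each term using marginal entropies, and Asadov et al. (2026) measure how much of that bound trained models use. Anonymous (2027) brings in the meet and extends the bound to randomly retained pending tokens. Its Appendix A.4 raises the common-law requirement studied here.

## 3 Simultaneous Coupling

We first construct a class of samplers that is preserved by forming tuples and by conditioning. A tail estimate for this class gives the upper bounds. We then show that the average loss of the construction is unavoidable.

### 3.1 Marginals and retained sets

Let $M$ be a finite set of positions with marginals $p_i$ on a finite vocabulary $\mathcal V$, and let $\Gamma$ be the set of compatible joint laws. Logarithms are in base two. Write $\Sigma_p(r)$ for the sum of the $r$ largest entries of $p$. A vector $u$ is majorized by $p$ if $\Sigma_u\le\Sigma_p$.

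For nonempty $S\subseteq M$, the meet $m_S$ is the nonincreasing probability vector with $\Sigma_{m_S}=\min_{i\in S}\Sigma_{p_i}$. Put $h_S=H(m_S)$. Every probability vector majorized by all $p_i$, $i\in S$, has entropy at least $h_S$, and every compatible law of $X_S$ is such a vector (Li, 2021). Thus

$$B(S)=\sum_{i\in S}H(p_i)-h_S$$

bounds the total correlation $\mathrm{TC}_Q(X_S)=\sum_{i\in S}H(p_i)-H_Q(X_S)$. The gap of a law $Q\in\Gamma$ is

$$\Delta_Q(S)=H_Q(X_S)-h_S=B(S)-\mathrm{TC}_Q(X_S)\ge0. \tag{1}$$

A *retention law* is any distribution $\mu$ on nonempty subsets of $M$. A set is *$\tau$-diffuse* if at least one of its marginals has all entries at most $\tau$. We write

$$c_*=\log e+\tfrac12.$$

### 3.2 One law for all subsets and contexts

For $\lambda>0$, let $\mathbb G_\lambda=\{\lambda2^k:k\in\mathbb Z\}$. An *aligned interval* has the form $[jy,(j+1)y)$ with $y\in\mathbb G_\lambda$ and $j\in\mathbb Z$. Two aligned intervals are either nested or disjoint.

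Let $X$ be a function with finitely many values on a set $\Omega\subseteq[0,1)$. A *$\lambda$-layout* of $X$ is a partition of $\Omega$ into at most countably many aligned intervals, called cells, with two properties.

1. The length $\ell(\omega)$ of the cell containing $\omega$ is nonincreasing on $\Omega$.
2. $X$ is constant on each cell and takes different values on different cells of the same length.

Every marginal $p$ has a sampler with a layout on $[0,1)$. Express each $p(v)$ as a sum of distinct elements of $\mathbb G_\lambda$, using the binary expansion of $p(v)/\lambda$. Place all the terms end to end in nonincreasing order, and output $v$ on the terms that came from $p(v)$. Let $Q^\lambda\in\Gamma$ be the law obtained by evaluating all these samplers at one uniform $\omega\in[0,1)$.

**Proposition 3.1** (Closure of layouts)**.** *Suppose each $X_i$, $i\in M$, has a $\lambda$-layout on $\Omega$ with length function $\ell_i$.*

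*(a) Every nonempty tuple $X_S$ has a $\lambda$-layout with $\ell_S=\min_{i\in S}\ell_i$.*

*(b) On any nonempty event $\{X_T=x_T\}$, the restriction of each $X_i$ has a $\lambda$-layout.*

*(c) With $|\cdot|$ denoting Lebesgue measure, every $y\in\mathbb G_\lambda$ satisfies*

$$|\{\ell_S<y\}|=\max_{i\in S}|\{\ell_i<y\}|\le\max_{i\in S}\sum_v\min\{|\{X_i=v\}|,\,y\}. \tag{2}$$

Equation 2 has a maximum where a union bound would have a sum. This is why the number of positions does not enter the next theorem.

**Theorem 3.2** (Two bits for every subset and every context)**.** *For any marginals and any $\lambda>0$, the law $Q^\lambda$ satisfies $\Delta_{Q^\lambda}(S)\le2$ for every nonempty $S$. More generally, let $T\subseteq M$, let $x_T$ have positive probability, and let $S\subseteq M\setminus T$ be nonempty. Then*

$$h_S(x_T)\le H_{Q^\lambda}(X_S\mid X_T=x_T)\le h_S(x_T)+2, \tag{3}$$

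*where $h_S(x_T)$ is the entropy of the meet of the conditional marginals $Q^\lambda(X_i=\cdot\mid x_T)$, $i\in S$.*

*Proof sketch.* Let $J\sim m_S$, and let $U$ be an independent uniform number. By Equation 2, the joint cell length stochastically dominates $m_S(J)U$ rounded down to the grid. The factor $U$ and the rounding together cost at most two bits. Proposition 3.1(b) lets us repeat the argument inside any observed event. Appendices A.1 and A.2 give the proofs. □

The sampler for a position does not depend on the other marginals. Positions can therefore be added online, or held by parties that share only $\omega$.

### 3.3 The sharp constant

In the preceding comparison, the factor $U$ costs $\log e$ bits. The cost of rounding depends on the grid and averages to half a bit. We can exploit this by choosing a grid suited to the retention law, or by combining several grids in one law.

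**Theorem 3.3** (Upper bounds with constant $c_*$)**.** *Fix any marginals.*

*(a) For every retention law $\mu$, some $\lambda\in[1,2)$ satisfies $\mathbb E_{S\sim\mu}\Delta_{Q^\lambda}(S)\le c_*$.*

*(b) For every $\tau\in(0,1]$, some $Q\in\Gamma$ satisfies $\Delta_Q(S)\le c_*+3\tau^{1/3}$ for all $\tau$-diffuse sets $S$.*

The half bit might appear to come from our use of binary expansions. In fact, it reflects a constraint on every joint law. Adding positions splits joint outcomes, and the following inequality says that no split raises surprisal in smaller steps, on a size-weighted average, than an even split in two.

**Lemma 3.4** (Halving is the finest split)**.** *Let $J$ have a finite probability vector $r$, and put $\xi=\log(1/r_J)$. Then*

$$\mathbb E[\xi\min\{\xi,2\}]\ge\mathbb E\xi. \tag{4}$$

**Theorem 3.5** (Matching lower bound)**.** *For all $\varepsilon,\tau>0$, there are finitely many marginals on a finite vocabulary and a retention law $\mu$, supported on $\tau$-diffuse sets, such that every $Q\in\Gamma$ satisfies*

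$$\mathbb E_{S\sim\mu}\Delta_Q(S)\ge c_*-\varepsilon. \tag{5}$$

*Proof sketch.* Each marginal has one head symbol and a uniform tail, and we vary the mass and the size of the tail separately. Sets with a common tail mass force the tail events of different sizes to nearly coincide. Along a chain of sets with growing tail size, the joint surprisal of almost every outcome must then stay above a steadily rising floor. On average, this floor is about $\log e$ above the meet entropy. The surprisal rises in jumps that obey Lemma 3.4, so its average height above the floor is at least about one half. Appendix A.4 gives the proof. □

Let $H_S^*=\min_{Q\in\Gamma}H_Q(X_S)$. Compton (2022) proves $H_S^*\le h_S+\log e$. Combining this with the two theorems gives the following.

**Corollary 3.6** (Price of a common law)**.** *Taking the supremum over finite families, finite vocabularies and retention laws,*

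$$\sup\ \min_{Q\in\Gamma}\ \mathbb E_{S\sim\mu}\,[H_Q(X_S)-h_S]=\log e+\tfrac12. \tag{6}$$

*On the instances of Theorem 3.5, every compatible law also satisfies $\mathbb E_\mu[H_Q(X_S)-H_S^*]\ge\frac12-\varepsilon$.*

The arbitrarily small error that approximation schemes achieve for one set is therefore impossible for all sets together, even with unlimited computation.

## 4 Consequences for Decoding

### 4.1 One hard law for all decoders

Consider a decoder with access to the exact conditional marginals of $Q$. At step $t$, it applies any deterministic rule to its history to select a nonempty set $C_t$ of unresolved positions. It samples these tokens independently from their conditional marginals and commits them. Let $\widehat Q$ be its output law, let $\nu$ be its number of steps, and let $B_t$ be the bound $B(C_t)$ computed from the marginals at step $t$. Expectations below follow the trajectory determined by $X\sim Q$.

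**Corollary 4.1** (Tightness along adaptive trajectories)**.** *For any initial marginals, the single law $Q=Q^1$ satisfies, for every such decoder,*

$$\mathbb E\sum_{t\le\nu}B_t-\min\{2\,\mathbb E\nu,\ \log|\mathcal V|+2\}\le D_{\rm KL}(Q\,\|\,\widehat Q)\le\mathbb E\sum_{t\le\nu}B_t. \tag{7}$$

The law is fixed before the decoder is chosen, and the selection rule may depend on the entire law.

### 4.2 A nearly optimal certificate

CoCom retains a nonempty commitment set $C$ together with a random set $R\subseteq P=M\setminus C$, which includes each position independently with probability $\alpha$. The quantity it seeks to bound is

$$F^*(C,\alpha)=\max_{Q\in\Gamma}\mathbb E_R\,\mathrm{TC}_Q(X_{C\cup R}).$$

By Theorem 3.3(a), $\mathbb E_RB(C\cup R)$ exceeds $F^*$ by at most $c_*$. To obtain a closed form, we replace the meet by the profile bound of Compton et al. (2023) and Shkel & Yadav (2023). Define

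$$t_i(s)=\Pr[\log(1/p_i(X_i))>s],\qquad g_S=\int_0^\infty\max_{i\in S}t_i(s)\,ds,\qquad \Phi(S)=\sum_{i\in S}H(p_i)-g_S.$$

At each level $s$, let $d_{(1)}(s)\ge\dots\ge d_{(|P|)}(s)$ be the sorted values of $(t_i(s)-\max_{j\in C}t_j(s))_+$ for $i\in P$. Our certificate is

$$\Phi(C,\alpha)=\Phi(C)+\alpha\sum_{i\in P}H(p_i)-\sum_{r=1}^{|P|}\alpha(1-\alpha)^{r-1}\int_0^\infty d_{(r)}(s)\,ds. \tag{8}$$

The geometric rank weights are those of CoCom's extension bound. The difference is that Equation 8 ranks the positions separately at each surprisal level.

**Theorem 4.2** (Additive and multiplicative tightness)**.** *For all marginals, all nonempty $C$ and all $\alpha\in[0,1]$,*

$$F^*(C,\alpha)\le\Phi(C,\alpha)\le\min\{F^*(C,\alpha)+c_*,\ 8F^*(C,\alpha)\}. \tag{9}$$

*Moreover, one compatible law, the quantile coupling of the sorted marginals, satisfies $\mathrm{TC}(X_S)\ge\Phi(S)/8$ for every nonempty $S$.*

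If any valid marginal-only certificate accepts $(C,\alpha)$ at budget $\beta$, then Equation 8 accepts it at budget $\min\{\beta+c_*,8\beta\}$. The integrands are step functions with at most $|M||\mathcal V|$ breakpoints, so the integrals are finite sums. The certificate is continuous and nondecreasing in $\alpha$, and its value at $\alpha=0$ is nondecreasing in $C$ and zero on singletons. CoCom's prefix scan and bisection therefore apply to it.

**Comparison with CoCom's bound.** The bound $\mathcal B(C,\alpha)$ of Anonymous (2027) satisfies neither upper estimate in Equation 9, for any constants.

For the ratio, commit the marginals $(\frac12,\frac12)$ and $(1-\epsilon,\epsilon)$, where $\epsilon<\frac12$, with nothing pending. Then $\mathcal B\ge\epsilon\log(1/\epsilon)$, while

$$F^*\le\Phi=\epsilon+(1-\epsilon)\log\tfrac1{1-\epsilon}\le(1+\log e)\epsilon.$$

For the difference, commit one deterministic position and take $\alpha=\frac12$. Let four pending marginals be uniform on $2^b$ symbols, where $b\ge1$. Let four more put mass $\frac12$ on one symbol and spread the rest uniformly over $2^{2b}$ others. The bound $\mathcal B$ subtracts from $\alpha\sum_iH(p_i)$ at most $\max\{\alpha h_M,\max_iH(p_i)\}\le b+1$. With probability $(15/16)^2$ both types are retained, and then $g_{C\cup R}\ge3b/2$. Hence $\mathcal B-F^*\ge0.3b-1$, which grows logarithmically with the vocabulary size.

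**Scope and limitations.** The constant $c_*$ is sharp over arbitrary retention laws. For independent retention alone, the best constant in Equation 6 lies between $\log e$ and $c_*$, and we do not determine it. For a guarantee on every subset without a diffuseness assumption, the best constant lies between $c_*$ and $2$. Corollary 4.1 assumes exact conditionals and sampled tokens, and does not cover argmax writes or interpolated embeddings. We make no claim about benchmark accuracy.

## 5 Conclusion and Future Work

For any finite family of marginals, one joint law is within two bits of maximal dependence on every subset and after every observation. Averaged over an arbitrary retention law, the requirement of a common law raises the sharp majorization gap from $\log e$ to $\log e+\frac12$. The construction also shows that a closed-form certificate captures the worst-case dependence of a randomly retained context up to an absolute constant. The two intervals stated above remain open, as does the exact loss relative to the individual optima $H_S^*$.

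## A Theoretical Details and Proofs

We prove the closure properties first, then the upper bounds, the lower bound and the decoding statements. Throughout, $Q_S$ is the law of $X_S$ under $Q$, and $\lfloor x\rfloor_\lambda$ is the largest element of $\mathbb G_\lambda$ not exceeding $x$.

### A.1 Layouts

We first check that the construction in Section 3.2 gives a layout. The terms are at most one, and at most $|\mathcal V|$ of them have any given size. They can therefore be listed in a nonincreasing finite or infinite sequence, with ties broken by a fixed order on $\mathcal V$. Their sum is one, so the intervals tile $[0,1)$. Each left endpoint is a sum of grid values at least as large as the current term, and is therefore a multiple of that term. Each symbol contributes at most one term of each size, which gives property 2. The same construction lays out a nonnegative vector of mass $a\le1$ on $[0,a)$.

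*Proof of Proposition 3.1.* (a) The cells of the $X_i$ that contain a given point are nested, so their intersection is the shortest of them. These intersections partition $\Omega$ into aligned intervals on which $X_S$ is constant. Their length function $\min_i\ell_i$ is nonincreasing.

Let $I$ and $I'$ be two of these intervals with the same length $y$, with $I$ on the left. Choose $i\in S$ for which $I$ is a cell of $X_i$. On $I'$ we have $y=\ell_S\le\ell_i$, and monotonicity gives $\ell_i\le y$. Hence $I'$ is also a cell of $X_i$. It follows that $X_i$, and therefore $X_S$, takes different values on $I$ and $I'$.

(b) The event is a union of cells of the layout of $X_{T\cup\{i\}}$ given by (a). Use these cells. Their lengths are nonincreasing. Two of them with equal length differ in $X_{T\cup\{i\}}$ and agree in $X_T$, so they differ in $X_i$.

(c) Each set $\{\ell_i<y\}$ is a final segment of $\Omega$. These sets are therefore nested, and their union $\{\ell_S<y\}$ is the largest of them. The cells of $X_i$ with value $v$ and length below $y$ have distinct lengths among $y/2,y/4,\dots$. Their total length is at most $y$, and also at most $|\{X_i=v\}|$. □

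### A.2 Entropy of a layout

For a nonnegative vector $p$, put $G_p(y)=\sum_v\min\{p(v),y\}$. Let $\psi$ be the function of period one with $\psi(s)=s+2^{1-s}$ on $[0,1]$. It is convex on that interval and equals two at both ends. Thus

$$\psi\le2,\qquad\int_0^1\psi(s)\,ds=\tfrac12+\log e=c_*. \tag{10}$$

**Lemma A.1** (Comparison)**.** *Let each $X_i$, $i\in S$, have a $\lambda$-layout on a nonempty set $\Omega$, and let $q_i$ be its law when $\omega$ is uniform on $\Omega$. Suppose a random variable $\zeta$, with finitely many values in $(0,1]$, satisfies*

$$G_{q_i}(y)\le\mathbb E\min\{1,y/\zeta\}\qquad\text{for all }i\in S,\ y>0. \tag{11}$$

*Then, with $\lambda'=\lambda/|\Omega|$,*

$$H(X_S)\le\mathbb E\log(1/\zeta)+\mathbb E\,\psi(\log(\zeta/\lambda')). \tag{12}$$

*Proof.* The normalized length $L=\ell_S/|\Omega|$ takes values in $\mathbb G_{\lambda'}$. The observed value of $X_S$ has probability at least $L$, so $H(X_S)\le\mathbb E\log(1/L)$.

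Let $U$ be uniform on $(0,1)$ and independent of $\zeta$. For $y\in\mathbb G_{\lambda'}$, Equations 2 and 11 give

$$\Pr[L<y]\le\max_iG_{q_i}(y)\le\Pr[\zeta U<y]=\Pr[\lfloor\zeta U\rfloor_{\lambda'}<y].$$

Both $L$ and $\lfloor\zeta U\rfloor_{\lambda'}$ are grid-valued, so the first stochastically dominates the second.

Fix a value $x$ of $\zeta$. Let $s$ be the fractional part of $\log(x/\lambda')$, so that $\lfloor x\rfloor_{\lambda'}=2^{-s}x$. Summing the tail of an integer-valued variable gives

$$\mathbb E\log\frac1{\lfloor xU\rfloor_{\lambda'}}=\log\frac1x+s+\sum_{k\ge0}\Pr[U<2^{-s-k}]=\log\frac1x+\psi(s).$$

Averaging over $\zeta$ proves the claim. □

The meet supplies an admissible $\zeta$. Every probability vector $p$ satisfies

$$G_p(y)=\min_{r\ge0}\{ry+1-\Sigma_p(r)\},$$

where $r$ ranges over integers. Hence $G_{p_i}\le G_{m_S}$ for $i\in S$. Taking $\zeta=m_S(J)$ with $J\sim m_S$ gives

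$$\mathbb E\min\{1,y/\zeta\}=G_{m_S}(y),\qquad\mathbb E\log(1/\zeta)=h_S. \tag{13}$$

*Proof of Theorem 3.2.* The lower bound is the meet bound for the conditional law. For the upper bound, take $\Omega=\{X_T=x_T\}$, or $\Omega=[0,1)$ if $T$ is empty. By Proposition 3.1(b), each $X_i$ has a layout on $\Omega$, and its law there is its conditional marginal. Apply Lemma A.1 with $\zeta$ obtained from the meet of these conditional marginals, and use $\psi\le2$. □

*Proof of Theorem 3.3(a).* Let $\zeta_S$ be the variable in Equation 13, and put $\lambda=2^\theta$. Lemma A.1 on $[0,1)$ gives

$$\mathbb E_\mu\Delta_{Q^\lambda}(S)\le\mathbb E_\mu\,\mathbb E\,\psi(\log\zeta_S-\theta).$$

By periodicity and Equation 10, the right side has average $c_*$ over $\theta\in[0,1)$. It is therefore at most $c_*$ for some $\theta$. □

### A.3 Combining several grids

Choosing a grid at random inside the law could add the entropy of that choice to every subset. We avoid this cost by assigning almost every symbol to a single grid.

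*Proof of Theorem 3.3(b).* Let $K=\lfloor\tau^{-1/3}\rfloor$. Sort a marginal $p$ in nonincreasing order and pad it with zeros. For $j=1,\dots,K$, assign to part $j$ the symbols of ranks $j+K,j+2K,\dots$. For $r\ge1$, the entry of rank $j+rK$ is at most each entry of ranks $(r-1)K+1,\dots,rK$. Therefore

$$\sum_{r\ge1}\min\{p(j+rK),y\}\le G_p(y)/K.$$

Taking $y=1$ shows that each part has mass at most $1/K$. Distribute the mass of the first $K$ symbols so that every part has mass exactly $1/K$. This gives $p=\sum_jp^j$ with

$$G_{p^j}(y)\le G_p(y)/K+Ky. \tag{14}$$

Use the probability space $\{1,\dots,K\}\times[0,1/K)$, with Lebesgue measure on each copy. On copy $j$, lay out every $p_i^j$ with $\lambda_j=2^{j/K}$. The resulting law $Q$ is compatible. If $\ell_S$ is the joint cell length, then $H_Q(X_S)\le\mathbb E\log(1/\ell_S)$.

By Equations 2 and 14, every $y\in\mathbb G_{\lambda_j}$ satisfies

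$$\Pr[\ell_S<y\mid j]\le\widetilde G(y):=\min\{1,\ G_{m_S}(y)+K^2y\}.$$

Let $W$ have the continuous distribution function $\widetilde G$. Given $j$, the length $\ell_S$ stochastically dominates $\lfloor W\rfloor_{\lambda_j}$. For fixed $w$, the $K$ numbers $\log(w/\lfloor w\rfloor_{\lambda_j})$ lie in $[0,1)$ with spacing $1/K$, so their mean is at most $\frac12+\frac1{2K}$. Consequently

$$H_Q(X_S)\le\mathbb E\log\frac1W+\frac12+\frac1{2K}.$$

If $S$ is $\tau$-diffuse, every entry of $m_S$ is at most $\tau$. Then $\widetilde G=G_{m_S}=1$ on $[\tau,1]$, and

$$\mathbb E\log\frac1W=\log e\int_0^1\widetilde G(y)\frac{dy}y\le\log e\int_0^1G_{m_S}(y)\frac{dy}y+K^2\tau\log e=h_S+\log e+K^2\tau\log e.$$

The bounds $\frac1{2K}\le\tau^{1/3}$ and $K^2\tau\le\tau^{1/3}$ complete the proof. □

### A.4 The lower bound

*Proof of Lemma 3.4.* Put $f(x)=x(\min\{x,2\}-1)$. We must show that $\mathbb Ef(\xi)\ge0$. The function $f$ is nonnegative and increasing on $[1,\infty)$. The claim is immediate if all probabilities are at most $\frac12$, or if one of them equals one.

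Otherwise, one probability is $a\in(\frac12,1)$. Its contribution to $\mathbb Ef(\xi)$ is

$$-a\log(1/a)\,\log(2a).$$

All other outcomes have $\xi\ge\log\frac1{1-a}>1$, so together they contribute at least

$$(1-a)\log\frac1{1-a}\cdot\min\Big\{\log\frac1{2(1-a)},\,1\Big\}.$$

The minimum is at least $\log(2a)$, because $4a(1-a)\le1$ and $a\le1$. Also $(1-a)\log\frac1{1-a}\ge a\log\frac1a$, because the difference is concave on $[\frac12,1]$ and vanishes at both ends. The total is therefore nonnegative. □

*Proof of Theorem 3.5.* Fix integers $k\ge3$ and $d\ge1/\tau$, and let $b$ be a large integer. The symbols $O(\cdot)$ and $o(1)$ refer to $b\to\infty$ with $k$ and $d$ fixed. They are uniform in $Q$.

**The instance.** For $0\le t\le k^2$ and $1\le a\le k$, put

$$N_t=\lceil2^{b+t/k}\rceil,\qquad\delta_a=a/k.$$

The marginal $p_{t,a}$ at position $(t,a)$ has mass $1-\delta_a$ on the symbol $0$ and mass $\delta_a/N_t$ on each of $1,\dots,N_t$. One further position $*$ is uniform on $d$ symbols. Define

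$$S_t=\{(s,a):s\le t,\ 1\le a\le k\},\qquad S'_a=\{(t,a):0\le t\le k^2\}\cup\{*\}.$$

All these sets are $\tau$-diffuse for large $b$, since each contains $(0,k)$ or $*$. With probability $1/k$, the law $\mu$ selects one of the sets $S'_a$ uniformly. Otherwise it selects one of the sets $S_t$ uniformly.

Every marginal in $S_t$ has at most $N_t+1$ nonzero entries, and so does their meet. For $S'_a$, note that $p_{k^2,a}$ is obtained from $p_{t,a}$ by averaging coordinates $1,\dots,N_{k^2}$, and is therefore majorized by it. Thus the product $p_{k^2,a}\otimes p_*$ is majorized by every marginal in $S'_a$. These observations give

$$h_{S_t}\le b+t/k+o(1),\qquad h_{S'_a}\le\delta_ab+O(1). \tag{15}$$

Fix $Q\in\Gamma$. We may assume $\mathbb E_\mu\Delta_Q\le2$, since otherwise Equation 5 holds.

**The tail events nearly coincide.** Let $E_{t,a}=\{X_{t,a}\ne0\}$, an event of probability $\delta_a$. On $\bigcup_tE_{t,a}$, the observed value of $X_{S'_a}$ has probability at most $2^{-b}$. Since gaps are nonnegative and $\mu(S'_a)=k^{-2}$, we have $\Delta_Q(S'_a)\le2k^2$. Hence

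$$b\,\Pr\Big[\bigcup_tE_{t,a}\Big]\le H_Q(X_{S'_a})\le\delta_ab+O(1).$$

It follows that $\Pr[E_{0,a}\setminus E_{t,a}]=O(1/b)$ for all $t$ and $a$. The exceptional event

$$\mathcal E=\bigcup_{t,a}(E_{0,a}\setminus E_{t,a})$$

therefore has probability $o(1)$.

**A floor for the surprisal.** Let $A$ be the least $a$ for which $E_{0,a}$ occurs. It exists because $\delta_k=1$. Since $\Pr[A\le a]\ge a/k$,

$$\mathbb E\log\frac1{\delta_A}\ge\frac1k\sum_{a=1}^k\log\frac ka=:u_k,\qquad\lim_{k\to\infty}u_k=\log e. \tag{16}$$

Define the joint surprisal and its height above the floor by

$$Y_t=\log\frac1{Q_{S_t}(X_{S_t})},\qquad Z_t=Y_t-b-\frac tk-\log\frac1{\delta_A}.$$

On $E_{t,a}$ we have $Y_t\ge\log(N_t/\delta_a)$. Taking $a=k$ shows that $Z_t\ge-\log k$ always. Taking $a=A$ shows that $Z_0\ge0$ always, and that $Z_t\ge0$ for every $t$ outside $\mathcal E$.

Set $Z_{-1}=0$ and $\underline Z=\min_{-1\le t\le k^2}Z_t$. Then $-\mathbf 1_{\mathcal E}\log k\le\underline Z\le0$, so $\mathbb E\underline Z\ge-o(1)$. Equations 15 and 16 give

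$$\Delta_Q(S_t)\ge u_k+\mathbb EZ_t-o(1). \tag{17}$$

**The average height above the floor.** Put $\xi_t=Z_t-Z_{t-1}+1/k$ for $0\le t\le k^2$. For $t\ge1$, the jump $\xi_t=Y_t-Y_{t-1}$ is the conditional surprisal of $X_{S_t}$ given $X_{S_{t-1}}$. It is nonnegative, and Lemma 3.4, applied conditionally, gives

$$\mathbb E[\xi_t\min\{\xi_t,2\}]\ge\mathbb E\xi_t\qquad(t\ge1). \tag{18}$$

The initial jump $\xi_0$ is also nonnegative. For it we use the elementary inequality $x\min\{x,2\}\ge x-\frac14$, valid for $x\ge0$.

We claim that every outcome satisfies

$$Z_t\ge\underline Z+\sum_{s=0}^t\Big(\xi_s-\frac{t-s+1}k\Big)_+. \tag{19}$$

This is clear if the sum is zero. Otherwise, let $r$ index its first positive term. Telescoping gives

$$Z_t=Z_{r-1}+\Big(\xi_r-\frac{t-r+1}k\Big)+\sum_{s=r+1}^t\xi_s,$$

which is at least the right side of Equation 19.

For $x\ge0$, the function $u\mapsto(x-u)_+$ is nonincreasing and drops by at most $x$ on $[0,2]$. Comparing its right Riemann sum with its integral yields

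$$\frac1k\sum_{j=1}^{2k}\Big(x-\frac jk\Big)_+\ge\int_0^2(x-u)_+\,du-\frac xk\ge\frac12x\min\{x,2\}-\frac xk. \tag{20}$$

The last step holds because the integral is $x^2/2$ for $x\le2$, and $2x-2\ge x$ for $x\ge2$.

Sum Equation 19 over $0\le t\le k^2$. Keep only the terms with $s\le k^2-2k$ and $1\le t-s+1\le2k$. Taking expectations and using Equations 20 and 18 gives

$$\frac1k\sum_{t=0}^{k^2}\mathbb EZ_t\ge\Big(\frac12-\frac1k\Big)\sum_{s=0}^{k^2-2k}\mathbb E\xi_s-\frac18-o(1).$$

The jumps in this sum add up to $Z_{k^2-2k}+(k^2-2k+1)/k\ge\underline Z+k-2$. Therefore

$$\frac1{k^2+1}\sum_{t=0}^{k^2}\mathbb EZ_t\ge v_k-o(1),\qquad v_k=\frac k{k^2+1}\Big[\Big(\frac12-\frac1k\Big)(k-2)-\frac18\Big]. \tag{21}$$

Here $v_k\to\frac12$ as $k\to\infty$.

**Conclusion.** Equations 17 and 21 give

$$\mathbb E_\mu\Delta_Q\ge(1-1/k)(u_k+v_k)-o(1).$$

The first term tends to $c_*$. Choosing $k$ large and then $b$ large proves the theorem. □

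### A.5 Decoding statements

*Proof of Corollary 4.1.* A complete sequence $x$ in the support of $Q$ determines the decoder's trajectory. Let $T_t$ be the set revealed before step $t$. The chain rule gives

$$\log\frac{Q(x)}{\widehat Q(x)}=\sum_{t\le\nu}\log\frac{Q(x_{C_t}\mid x_{T_t})}{\prod_{i\in C_t}Q(x_i\mid x_{T_t})}.$$

Because the selection rule is deterministic, conditioning on the history is the same as conditioning on the event $X_{T_t}=x_{T_t}$. The conditional mean of term $t$ is thus the total correlation of $X_{C_t}$ on that event. By Theorem 3.2, it lies in $[B_t-2,B_t]$. This proves the upper bound and the lower bound with loss $2\,\mathbb E\nu$.

The loss at step $t$ is also at most $H(X_{C_t}\mid x_{T_t})$. By the chain rule, these entropies have expected sum $H(X_M)$, which is at most $h_M+2\le\log|\mathcal V|+2$. □

*Proof of Theorem 4.2.* For each $i$, partition $[0,1)$ into intervals whose lengths are the positive entries of $p_i$ in nonincreasing order. The sorted quantile coupling reads every symbol from these partitions at one uniform $\omega$. Let $\sigma_i(\omega)$ be the length of the interval containing $\omega$, and put $\sigma_S=\min_{i\in S}\sigma_i$. The events $\{\log(1/\sigma_i)>s\}$ are nested and have probabilities $t_i(s)$. Hence

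$$g_S=\mathbb E\log(1/\sigma_S).$$

**Validity and the closed form.** Under any compatible law, $Q_S(X_S)\le p_i(X_i)$ for every $i\in S$. The joint surprisal therefore exceeds $s$ with probability at least $\max_{i\in S}t_i(s)$. Integration gives $H_Q(X_S)\ge g_S$, that is, $\mathrm{TC}_Q(X_S)\le\Phi(S)$.

At a fixed level $s$, rank $r$ is the first retained rank with probability $\alpha(1-\alpha)^{r-1}$. Averaging the maximum and then integrating shows that

$$\Phi(C,\alpha)=\mathbb E_R\,\Phi(C\cup R)\ge F^*(C,\alpha).$$

Since $\Phi(S)=\int_0^\infty(\sum_{i\in S}t_i-\max_{i\in S}t_i)\,ds$ is nondecreasing in $S$, the monotonicity claims of Section 4.2 also follow.

**The additive bound.** For $i\in S$,

$$G_{p_i}(y)=\mathbb E\min\{1,y/\sigma_i\}\le\mathbb E\min\{1,y/\sigma_S\}.$$

Thus $\zeta=\sigma_S$ is admissible in Lemma A.1. Repeating the proof of Theorem 3.3(a) with this choice gives a $\lambda$ for which

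$$\mathbb E_RH_{Q^\lambda}(X_{C\cup R})\le\mathbb E_R\,g_{C\cup R}+c_*.$$

Therefore $\Phi(C,\alpha)\le F^*(C,\alpha)+c_*$.

**The multiplicative bound.** Let $X$ follow the sorted quantile coupling, and fix $S$. Put $\epsilon_i=1-\max_vp_i(v)$. Choose $j\in S$ with the largest $\epsilon_j$, and let $\Psi=\sum_{i\in S\setminus\{j\}}\epsilon_i$. We compare both $\mathrm{TC}(X_S)$ and $\Phi(S)-\mathrm{TC}(X_S)$ with $\Psi$.

Each partition has an endpoint $1-a_i$ with $\epsilon_i/2\le a_i\le2/3$. If $\epsilon_i\le2/3$, take $a_i=\epsilon_i$. Otherwise, all intervals have length at most $1-\epsilon_i$, so some endpoint has $2/3\ge a_i\ge\epsilon_i-1/3\ge\epsilon_i/2$.

The events $\{\omega\ge1-a_i\}$ and $\{\omega\ge1-a_j\}$ are nested, and they are determined by $X_i$ and $X_j$, respectively. Nested events of probabilities $0<a\le a'$ have mutual information at least $a\log(1/a')$. To see this, write the information as an average of divergences and keep only the term conditional on the smaller event. Hence $I(X_i;X_j)\ge\frac12\epsilon_i\log\frac32$. Subadditivity of entropy conditional on $X_j$ now gives

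$$\mathrm{TC}(X_S)\ge\sum_{i\in S\setminus\{j\}}I(X_i;X_j)\ge\tfrac12\Psi\log\tfrac32. \tag{22}$$

The values of $X_S$ correspond bijectively to the intervals $I$ of the common refinement of the partitions. The function $\sigma_S$ is constant on each of them, so

$$\Phi(S)-\mathrm{TC}(X_S)=H(X_S)-g_S=\sum_I|I|\log\frac{\sigma_S(I)}{|I|}.$$

We divide these intervals into two classes.

In the first class, $I$ starts at an interior endpoint of the partition of some $i\in S\setminus\{j\}$. Let $J\supseteq I$ be the interval of that partition which starts there. The term for $I$ is at most

$$|I|\log(|J|/|I|)\le|J|\,(\log e)/e.$$

Each pair $(i,J)$ is used at most once, and $J$ is not the first interval of its partition. This class therefore contributes at most $\Psi(\log e)/e$.

Every remaining $I$ is an initial piece of an interval $J$ of the partition of $j$. Its term is at most

$$|I|\log(|J|/|I|)\le|J\setminus I|\log e.$$

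If $J\setminus I$ is nonempty, it starts at an interior endpoint for some $i\in S\setminus\{j\}$, and so lies in $[1-\epsilon_i,1)$. The sets $J\setminus I$ are disjoint. Their total length is therefore at most $\max_{i\in S\setminus\{j\}}\epsilon_i\le\Psi$.

Combining the two classes with Equation 22 gives

$$\Phi(S)\le\mathrm{TC}(X_S)+(1+1/e)\Psi\log e\le\Big(1+\frac{2(1+1/e)}{\ln(3/2)}\Big)\mathrm{TC}(X_S)\le8\,\mathrm{TC}(X_S).$$

The law does not depend on $S$. Averaging over $S=C\cup R$ therefore yields $\Phi(C,\alpha)\le8F^*(C,\alpha)$. □
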